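# The Cost of Nearly Parallel Rows in the Count Sketch Two Greedy Subspace Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two greedy subspace Kaczmarz algorithm adds two projection steps without averaging them, so it overshoots when the selected rows are nearly parallel. We ask what this costs and whether a count sketch changes the cost. Let $\theta$ be the sine of the smallest angle between two rows of the system being iterated. For general systems, $\theta^{-2}$ can multiply the iteration count due to ill-conditioning. We prove that after sketching it is only added. Let the matrix have $n$ columns, condition number $\kappa$ and sufficiently small leverage scores, and let the sketch size $d$ be at least a large multiple of $n$. Then, with any prescribed probability below one, the error is halved from every start within $O(\theta^{-2})+\mathrm{poly}(n,\log d)\,\kappa^2$ iterations. The first term is necessary. If $\kappa$ is also bounded, the worst-case count has order $n/\log(d/n)+d^{4/(n-1)}$, so enlarging the sketch eventually slows the algorithm.

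**Keywords.** Kaczmarz, count sketch, greedy selection, coherence

## 1. Introduction

Consider a consistent linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $n\ge2$, singular values $s_1\ge\dots\ge s_n$ and condition number $\kappa=s_1/s_n$. Its solution is $x_\star$. The Kaczmarz method [1] projects the iterate onto one equation at a time, and its greedy version [2, 3] takes the most distant equation. Liu and Gu [4] proposed the 2GSK algorithm, which adds the corrections of the two most distant equations. Following the sketched one-row method of Zhang and Li [5], Wang and Zhang [6] applied 2GSK to a count sketch of (1) and called the result CS-2GSK.

The convergence factor in [6, Theorem 3.1], which is modelled on [4], is $1-\lambda_{\min}(P_qP_q^T)$. Since $P_q$ has rank at most two, this equals $1$ when $n\ge3$. Rates are known for methods that project exactly onto the intersection of two hyperplanes [7–9], but they do not apply here. A 2GSK step is the centroid of two reflections, as in Cimmino's method [10], and makes no progress when the two rows are parallel.

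Sketching destroys the parallel rows of $A$ but creates nearly parallel ones by chance. Is CS-2GSK safe, and is a larger sketch always better, as the iteration counts in [6] suggest? We prove the following for matrices with sufficiently small leverage scores, with any prescribed probability below one.

- The closest pair of sketched rows has only an additive cost. For $Cn\le d\le2^n$, the error is halved from every start in $\mathrm{poly}(n)\kappa^2$ iterations (Theorem 4.2). Estimating one step at a time can give $\kappa^4$, and without the sketch the method can fail to converge.
- For bounded $\kappa$ we find the order of the worst-case iteration count for all $d\ge Cn$. It first decreases and then increases (Theorem 4.3).
- After one shift of the starting point, the worst-case count is $(s_1/s_2)^2+(s_2/s_n)^2$, up to factors polynomial in $d$ (Theorem 4.4).

The first result rests on two facts that match each other. A pair at angle $\vartheta$ is harmless if it has enough neighbours within angle about $\sqrt\vartheta$. By a birthday argument, a sketch supplies neighbours at that distance, whatever the spectrum of $A$. The idea that overshooting can help goes back to successive over-relaxation [11]. We do not claim that CS-2GSK is faster than the methods of [7–9].

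Section 2 fixes notation and proves basic lemmas. Section 3 treats 2GSK on a fixed system, and Section 4 treats the sketch. Examples are in Section 5, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean unless indicated. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** A count sketch $\mathbf S\in\mathbb R^{d\times m}$ has independent columns, each a uniformly chosen coordinate vector times an independent uniform sign.

We normalize the equations after sketching, so that the selection rule of [6] picks the two most distant hyperplanes.

---

**Algorithm 1** The CS-2GSK algorithm

1. Form $\mathbf SAx=\mathbf Sb$ and discard zero rows. Rescale it to $\widetilde Ax=\widetilde b$, with unit rows $a_1,\dots,a_d$.
2. For $k=0,1,\dots$:

   (a) Compute $r=\widetilde b-\widetilde Ax_k$.

   (b) Select $i\ne j$ with $|r_i|\ge|r_j|\ge|r_l|$ for all other $l$.

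   (c) Set $x_{k+1}=x_k+r_ia_i+r_ja_j$.

---

Step 2 is 2GSK. Until Section 4, $\widetilde A$ is any matrix of rank $n$ with $d\ge3$ unit rows. Changing the sign of an equation does not affect the iteration. Put

$$c_{ij}=a_i^Ta_j,\qquad \theta_{ij}=\sqrt{1-c_{ij}^2},\qquad \theta=\min_{i\ne j}\theta_{ij},\qquad \Theta=\max_{i,j}\theta_{ij}.$$

The sine $\theta_{ij}=\|a_ia_i^T-a_ja_j^T\|$ is a metric on lines. As in [3], conditioning is measured by

$$\sigma=\sigma(\widetilde A)=\min_{\|z\|=1}\|\widetilde Az\|_\infty .$$

Write $e_k=x_\star-x_k$. Within a single step we drop the index, mark updated quantities by a prime, and put $R=|r_i|$ and $\Delta=\|e\|^2-\|e'\|^2$.

**Lemma 2.2** Every step satisfies $r_i'=-c_{ij}r_j$, $r_j'=-c_{ij}r_i$ and

$$\Delta=\|r_ia_i-r_ja_j\|^2,\qquad \theta_{ij}R\le\sqrt\Delta\le\theta_{ij}\|e\|. \tag{2}$$

**Proof.** The identities follow by expanding $e'=e-r_ia_i-r_ja_j$. The distance from $r_ia_i$ to the line of $a_j$ is $\theta_{ij}R$, which gives the lower bound. The upper bound holds because $r_ia_i-r_ja_j=(a_ia_i^T-a_ja_j^T)e$. □

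The **halving time** $N$ is the least $k$ such that $\|e_k\|\le\frac12\|e_0\|$ for every start and every way of breaking ties. The error never increases, so $\|e_k\|\le2^{-\lfloor k/N\rfloor}\|e_0\|$.

**Lemma 2.3** (a) $N\ge3/(4\theta^2)$.

(b) Let $\theta>0$ and let $z$ be a unit vector with $\|\widetilde Az\|_\infty=\sigma$. Suppose $z^Te_0\ge1$ and $\|e_0\|\le5/4$. To halve the error, 2GSK needs at least $\theta^2/(45\sigma^2)$ steps, and any sequence of single-row projections needs at least $1/(12\sigma^2)$.

**Proof.** (a) Take a closest pair $(i,j)$ and $e_0=a_i$. This pair may be selected at every step, and the errors are $a_i,\,-c_{ij}a_j,\,c_{ij}^2a_i,\dots$. Hence $\|e_k\|^2=(1-\theta^2)^k\ge1-k\theta^2$.

(b) Halving forces $z^Te_k\le5/8$. The coefficients of the rows added must therefore have absolute sum at least $3/(8\sigma)$. For single projections their squares sum to at most $\|e_0\|^2$, so the absolute sum is at most $\frac54\sqrt k$. For 2GSK, (2) gives $|r_i|+|r_j|\le2\sqrt\Delta/\theta$, so the sum is at most $\frac52\sqrt k/\theta$. □

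We also use the $\varepsilon$-net theorem [12], for a class of sets of VC dimension $O(n)$.

**Lemma 2.4** Draw $d$ independent points from any distribution on the unit sphere of $\mathbb R^n$, and suppose $d\varepsilon\ge C(n\log(2/\varepsilon)+\log(1/\eta))$. With probability at least $1-\eta$, every set $\{y:|u^Ty|\ge\alpha,\ |w^Ty|\ge\beta\}$ of measure at least $\varepsilon$ contains a sample point.

## 3. The two greedy subspace Kaczmarz algorithm

For $K>0$, define the neighbourhood of a pair and the worst conditioning of such a neighbourhood by

$$\mathcal N_{ij}=\{l:\ \max(\theta_{il},\theta_{jl})^2\le K\theta_{ij}\},\qquad \tau_K=\min_{i\ne j}\sigma(\widetilde A_{\mathcal N_{ij}}).$$

An empty neighbourhood counts as $\sigma=0$.

**Theorem 3.1** If $\theta>0$ and $\tau_K>0$, then

$$N\le C\left(\frac1{\theta^2}+\frac{(1+K)^2}{\tau_K^2}\right).$$

**Proof.** We show that a step which removes little error must increase the largest residual. Write $\tau=\tau_K$, $w=e-r_ia_i$ and $v=r_ia_i-r_ja_j$. Then

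$$e=w+r_ia_i,\qquad e'-v=w-r_ia_i,\qquad \|v\|=\sqrt\Delta .$$

Since $a_i^Tw=0$, the second identity gives $R\le R'+\sqrt\Delta$. Thus the products of any row $a_l$ with $w+r_ia_i$ and with $w-r_ia_i$ both have modulus at most $R'+\sqrt\Delta$. That is,

$$|a_l^Tw|+|c_{il}|R\le R'+\sqrt\Delta .$$

Choose $l\in\mathcal N_{ij}$ with $|a_l^Tw|\ge\tau\|w\|$. By (2),

$$(1-|c_{il}|)R\le\theta_{il}^2R\le K\theta_{ij}R\le K\sqrt\Delta .$$

Also $\|w\|\ge\|e\|-R\ge\|e\|-\sqrt\Delta/\theta$. Combining these estimates,

$$R'-R\ge\tau\|e\|-(1+K+\tau/\theta)\sqrt\Delta. \tag{3}$$

Suppose $\|e_0\|=1$ and $\|e_k\|>1/2$. Over these $k$ steps, $R$ increases by at most $1$. Moreover $\sum\Delta\le1$, so $\sum\sqrt\Delta\le\sqrt k$. Summing (3) gives

$$\tau k/2\le1+(1+K+\tau/\theta)\sqrt k .$$

Hence $\sqrt k\le2(2+K)/\tau+2/\theta$. □

**Corollary 3.2** 2GSK converges from every start if and only if $\theta>0$. In that case

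$$c\left(\frac1{\theta^2}+\frac{\theta^2}{\sigma^2}\right)\le N\le C\left(\frac1{\theta^2}+\frac1{\sigma^2}+\frac{\Theta^4}{\theta^2\sigma^2}\right)\le\frac{3C}{\theta^2\sigma^2}. \tag{4}$$

**Proof.** For $K=\Theta^2/\theta$, every neighbourhood contains all rows, so $\tau_K=\sigma$. The lower bounds are Lemma 2.3, with $e_0=z$ in part (b). If $\theta=0$, the run in part (a) has constant error norm. □

Section 5 shows that none of the three terms of the upper bound can be dropped. The middle one can, however, be avoided by the choice of start.

If $\Theta\le1/2$, choose signs so that all $c_{1l}>0$. Any two rows then make an angle of at most $60^\circ$, so all $c_{ij}$ are positive and $c_{ij}\ge1-\Theta^2\ge3/4$. Call a step **aligned** if $r_ir_j\ge0$. Replacing $x_0$ by $x_0-2\|r\|_\infty a_1$ makes every residual nonnegative and at most triples the error.

Let $N_+$ be the halving time over runs whose first step is aligned. If $\Theta>1/2$, set $N_+=N$.

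**Theorem 3.3** Let $\theta>0$. If $\Theta\le1/2$, every step after an aligned step is aligned. For all $\Theta$,

$$c\left(\frac1{\theta^2}+\frac{\theta^2}{\sigma^2}\right)\le N_+\le C\left(\frac1{\theta^2}+\frac{\Theta^4}{\theta^2\sigma^2}\right). \tag{5}$$

**Proof.** For $\Theta>1/2$ this follows from (4), so let $\Theta\le1/2$. In an aligned step we may assume $R=r_i\ge r_j\ge0$. Then $r_i',r_j'\le0$, and every other $l$ has $r_l'\le r_j-\frac34(r_i+r_j)\le0$. So the next step is aligned.

Let $p=|r_i|+|r_j|$. Choose $l\notin\{i,j\}$ with $r_l$ smallest and put $W=r_i-r_l$, the range of the residuals. Then

$$p'\ge|r_j'|+|r_l'|\ge(1-\Theta^2)(r_i+p)-r_l\ge p+W-3\Theta^2R .$$

For $w=e-Ra_i$, each $a_q^Tw=r_q-c_{iq}R$ lies in $[-W,\Theta^2R]$. Hence $W+\Theta^2R\ge\sigma\|w\|\ge\sigma(\|e\|-R)$. With (2), this yields

$$p'-p\ge\sigma\|e\|-(\sigma+4\Theta^2)\sqrt\Delta/\theta .$$

If $\|e_0\|=1$ and $\|e_k\|>1/2$, summation gives $\sigma k/2\le2+(\sigma+4\Theta^2)\sqrt k/\theta$. The upper bound follows, because $2/\sigma\le\theta^{-2}+\theta^2\sigma^{-2}$.

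The run in Lemma 2.3(a) is aligned, which gives the first lower bound. The second is trivial if $\sigma>1/4$. Otherwise choose the sign of $z$ so that $a_1^Tz\ge0$, and take $e_0=z+2\sigma a_1$. Its residuals are nonnegative, $z^Te_0\ge1$, and $\|e_0\|^2\le1+8\sigma^2\le3/2$. Lemma 2.3(b) applies. □

## 4. The count sketch two greedy subspace Kaczmarz algorithm

From now on, $\theta,\Theta,\sigma,\tau_K,N,N_+$ refer to the normalized sketch. Write $\Sigma=A^TA$ and $A=U\Sigma^{1/2}$. The leverage scores of $A$ are the squared row norms of $U$. Let $G$ be a $d\times n$ standard Gaussian matrix.

The Gaussian limit of a count sketch is known [13]. We need it uniformly in $\Sigma$, and obtain this by the boundary criterion of [14].

**Lemma 4.1** Fix $n,d$, and let $\mathcal E$ range over a semialgebraic family of subsets of $\mathbb R^{d\times n}$. As the largest leverage score tends to zero,

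$$\sup_{\mathcal E}\big|\mathbb P(\sqrt d\,\mathbf SU\in\mathcal E)-\mathbb P(G\in\mathcal E)\big|\to0 .$$

**Proof.** The matrix $\sqrt d\,\mathbf SU$ is a sum of $m$ independent centred terms. Their total covariance is the identity and their norms tend uniformly to zero. By Lindeberg's theorem, its Prokhorov distance $\delta$ from $G$ tends to zero. The difference above is at most $2\delta+\mathbb P(\mathrm{dist}(G,\partial\mathcal E)\le2\delta)$.

By quantifier elimination, $\partial\mathcal E$ lies in the zero set of a nonzero polynomial $f$ whose degree is bounded over the family. Normalize $\mathbb Ef(G)^2=1$. On any fixed ball these polynomials have a common Lipschitz constant. Also $\mathbb P(|f(G)|\le u)\to0$ uniformly in $f$ as $u\to0$, by the Carbery–Wright inequality [15]. The claim follows. □

**Standing assumption.** Fix $0<\eta<1/2$. The leverage scores of $A$ are at most a sufficiently small number $\ell_0=\ell_0(n,d,\eta)>0$, which does not depend on $m$ or $\Sigma$.

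Each proof below establishes inequalities for $\theta,\Theta,\sigma,\tau_K$ or for a covering radius. These describe semialgebraic families, with $\Sigma^{1/2}$ and the thresholds as parameters. By Lemma 4.1, it suffices to prove them with probability $1-\eta/2$ when the unnormalized rows are $y_l=\Sigma^{1/2}g_l$, where $g_l$ are the rows of $G$.

We record two standard facts. First, passing from $g_l$ to $y_l$ changes $\sigma$ and each $\theta_{ij}$ by a factor of at most $\kappa$. Second, the squared sine of the angle between $g_i$ and $g_j$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. Therefore

$$\frac{u^{n-1}}{2\sqrt n}\le\mathbb P\big(\sin\angle(g_i,g_j)\le u\big)\le u^{n-1},\qquad 0\le u\le1. \tag{6}$$

Our main result is the following.

**Theorem 4.2** Under the standing assumption, let $d\ge C(n+\log(1/\eta))$ and $M=n+\log(d/\eta)$. With probability at least $1-\eta$, the sketch has rank $n$ and

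$$\frac3{4\theta^2}\le N\le\frac C{\theta^2}+\Big(\frac M\eta\Big)^{C}\kappa^2,\qquad \frac1{\theta^2}\le\kappa^2\Big(\frac{4d^2}\eta\Big)^{2/(n-1)}. \tag{7}$$

In particular, if $d\le2^n$, then $N\le(n/\eta)^C\kappa^2$.

**Proof.** The lower bound is Lemma 2.3(a). The estimate for $\theta$ follows from (6) and a union bound, with failure probability at most $\eta/8$.

Scale so that $s_1=1$. In this proof, $\lesssim$ hides a factor $(M/\eta)^C$. We shall find $K\lesssim1$ such that

$$\tau_K\gtrsim\min(\kappa^{-1},\sqrt\theta). \tag{8}$$

Theorem 3.1 then gives $N\le C\theta^{-2}+K'(\kappa^2+\theta^{-1})$ with $K'\lesssim1$. Since $K'/\theta\le K'^2+\theta^{-2}$, this proves (7).

*Step 1: two determinant inequalities.* For a unit vector $a$, a scale $t>0$ and $0<\phi\le\infty$, put $P_a=I-aa^T$ and

$$H=t^{-2}(I+\phi^{-2}P_a),\qquad Z(a,t,\phi)=\mathbb E\,e^{-y^THy/2}=\det(I+\Sigma H)^{-1/2},$$

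where $y\sim\mathcal N(0,\Sigma)$. Let $Z_t=Z(a,t,\infty)$, which does not depend on $a$. Then

$$Z(a,t,\phi)=Z_t\prod_{k=1}^{n-1}(1+\lambda_k\phi^{-2})^{-1/2},$$

where $\lambda_k\in(0,1)$ are the nonzero eigenvalues of $P_a(t^2\Sigma^{-1}+I)^{-1}P_a$.

By Cauchy–Schwarz, $(1+\lambda/(n\vartheta))^2\le(1+\lambda/n^2)(1+\lambda/\vartheta^2)$. Taking the product over $k$,

$$Z(a,t,\sqrt{n\vartheta})^2\ge\tfrac12Z_t\,Z(a,t,\vartheta). \tag{9}$$

This is an elementary determinant analogue of the (B) inequality of [16].

Next, for $B\ge1$,

$$Z(a,\sqrt nBt,\phi)\ge\tfrac12\min\{1,\,B\,Z(a,t,\phi)\}. \tag{10}$$

Indeed, if all eigenvalues of $\Sigma H$ are at most $B^2$, the left side is at least $e^{-1/2}$. Otherwise, dividing $H$ by $nB^2$ increases one factor of $Z$ by at least $B/\sqrt2$ and decreases none.

*Step 2: the birthday estimate.* Except with probability $\eta/8$, every row has $\|g_l\|^2\le CM$ and $\|y_l\|\ge c\eta/d$. The norms then lie in a fixed list of at most $CM$ dyadic intervals $(t/2,t]$, all with $t\lesssim1$.

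Fix such a $t$, an ordered pair $(i,j)$ and $\delta>0$. Consider the event

$$\|y_i\|\le t,\qquad\|y_j\|\le t,\qquad Z_t\,Z(a_i,t,\theta_{ij})<\delta/d^2. \tag{11}$$

By Markov's inequality, $\mathbb P(\|y_i\|\le t)\le e^{1/2}Z_t$. Given $y_i$, let $\phi_0\in(0,\infty]$ be the largest value with $Z_tZ(a_i,t,\phi_0)\le\delta/d^2$.

On (11) we have $\theta_{ij}\le\phi_0$. Hence $y_j^THy_j\le2$ for the matrix $H$ belonging to $(a_i,t,\phi_0)$. By Markov's inequality again, this has conditional probability at most

$$e\,Z(a_i,t,\phi_0)\le\frac{e\,\delta}{d^2Z_t}.$$

Thus (11) has probability at most $e^{3/2}\delta/d^2$. With $\delta=c\eta/M$, none of these events occurs, except with probability $\eta/8$.

*Step 3: enough mass near every pair.* Put $\varepsilon=\min(1/4,\,C_1M^2/d)$ with $C_1$ a large constant. By our hypothesis on $d$, the conclusion of Lemma 2.4 holds for this $\varepsilon$, except with probability $\eta/8$. Assume all the good events.

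Take any pair, ordered so that $\|y_j\|\le\|y_i\|\in(t/2,t]$. Put $a=a_i$, $\vartheta=\theta_{ij}$ and $\phi=\sqrt{n\vartheta}$. Step 2 and (9) give

$$Z(a,t,\phi)\ge\sqrt{\delta/2}\,\big/\,d .$$

Apply (10) with $B=6C_1M^2/\sqrt\delta$ and $T=\sqrt nBt$. Then $t\le T\lesssim t$ and $Z(a,T,\phi)\ge2\varepsilon$.

Let $H$ now belong to $(a,T,\phi)$, and let $\nu$ be the centred Gaussian law with covariance $(\Sigma^{-1}+H)^{-1}$. Its density with respect to $\mathcal N(0,\Sigma)$ is at most $1/Z(a,T,\phi)$. So any set of $\nu$-measure at least $1/2$ has $\mathcal N(0,\Sigma)$-measure at least $\varepsilon$.

*Step 4: the neighbours are well spread.* Under $\nu$ the covariance is at most $H^{-1}$. Hence

$$\mathbb E\|y\|^2\le nT^2,\qquad \mathbb E\|P_ay\|^2\le nT^2\phi^2 .$$

For a unit vector $u$, the variance of $u^Ty$ is at least $1/u^T(\Sigma^{-1}+H)u$. For $u=a$, and for an arbitrary unit vector $w$, we have

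$$a^T(\Sigma^{-1}+H)a=\frac{\|g_i\|^2}{\|y_i\|^2}+\frac1{T^2}\lesssim\frac1{t^2},\qquad w^T(\Sigma^{-1}+H)w\le\kappa^2+\frac2{t^2\vartheta}.$$

By Markov's inequality and the Gaussian density bound, each of the following holds with $\nu$-probability at least $7/8$:

$$\|y\|\lesssim t,\qquad\|P_ay\|\lesssim t\sqrt\vartheta,\qquad|a^Ty|\gtrsim t,\qquad|w^Ty|\gtrsim\min(\kappa^{-1},t\sqrt\vartheta).$$

Since $t\lesssim1$, together they imply

$$\sin\angle(y,a)\lesssim\sqrt\vartheta,\qquad |w^Ty|/\|y\|\gtrsim\min(\kappa^{-1},\sqrt\vartheta).$$

These two conditions define a set of the form in Lemma 2.4, of measure at least $\varepsilon$. It therefore contains a row $a_l$. The lemma is uniform over all such sets, so their dependence on the sample causes no difficulty.

Finally, $\theta_{jl}\le\theta_{il}+\vartheta\lesssim\sqrt\vartheta$. Thus $l\in\mathcal N_{ij}$ for one $K\lesssim1$ that works for all pairs and all $w$. This proves (8), and with it full rank. □

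Next we determine the effect of the sketch size.

**Theorem 4.3** Under the standing assumption, let $\kappa\le\kappa_0$ and $d\ge C_\eta n$, where $C_\eta$ is sufficiently large in terms of $\eta$. With probability at least $1-\eta$,

$$N\asymp\frac n{\log(d/n)}+d^{4/(n-1)},$$

and every step of every run satisfies

$$\|e_{k+1}\|^2\ge\Big(1-D\Big(\frac{\log d}d\Big)^{2/(n-1)}\Big)\|e_k\|^2 .$$

The implied constants and $D$ depend only on $\eta$ and $\kappa_0$.

**Proof.** By the comparison preceding (6), it suffices to estimate angles and $\sigma$ for $\Sigma=I$. The events $\theta_{ij}\le u$ are pairwise independent, by rotational invariance. The first and second moment methods with (6) give $\theta\asymp d^{-2/(n-1)}$ (compare [17]).

We claim that $\sigma^2\asymp\min(1,\log(d/n)/n)$. The number $\sigma$ is the inradius of $\mathrm{conv}(\pm a_l)$. For any $d\ge2n$ unit vectors, the volume radius of this polytope is at most $C\sqrt{\log(d/n)/n}$ [18], which gives the upper bound. For a uniform unit vector $y$ and $u\le1/2$, we have $\mathbb P(|y_1|\ge u)\ge ce^{-Cnu^2}$. Lemma 2.4 with $\varepsilon=\sqrt{n/d}$ then gives the lower bound.

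If $d\le e^n$, then $\theta\asymp1$ and (4) gives $N\asymp\sigma^{-2}$. If $d>e^n$, then $\sigma\asymp1$ and (4) gives $N\asymp\theta^{-2}$. This proves the first assertion.

For the second, apply Lemma 2.4 and (6) to each half of the rows. Every line is then within sine distance $h=O((\log d/d)^{1/(n-1)})$ of two rows. The selected rows are the two nearest to the line of $e_k$, so $\theta_{ij}\le2h$. Now use the upper bound in (2). □

So a very large sketch is slow from every start. Under the same covering property, a single greedy projection multiplies the error norm by at most $h$.

For a fixed sketch size, we can also identify the dependence on the spectrum.

**Theorem 4.4** Under the standing assumption, let $d\ge C(n+\log(1/\eta))$ and $Q=(d/\eta)^C$. With probability at least $1-\eta$,

$$Q^{-1}\le\frac{N_+}{(s_1/s_2)^2+(s_2/s_n)^2}\le Q .$$

On the same event there is a start, aligned if $\Theta\le1/2$, from which any sequence of single-row projections on the sketch needs at least $\kappa^2/Q$ steps to halve the error.

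**Proof.** Here $\lesssim$ and $\approx$ hide powers of $d/\eta$. Work in an eigenbasis of $\Sigma$. With probability at least $1-\eta/2$, all singular values of $G$ are $\approx1$ and

$$|g_{l1}|\gtrsim1,\qquad|g_{i1}g_{j2}-g_{i2}g_{j1}|\gtrsim1\qquad\text{for all }l\text{ and }i\ne j .$$

The last two estimates are union bounds for variables with bounded densities; the determinant has density $\frac12e^{-|u|}$.

It follows that $\|y_l\|\approx s_1$ and $\sigma\approx s_n/s_1$. Each row is within sine distance $\lesssim s_2/s_1$ of the first axis. The minors give $\|y_i\wedge y_j\|\gtrsim s_1s_2$. Hence $\theta\approx\Theta\approx s_2/s_1$, and (5) proves the first assertion.

For the second, use Lemma 2.3(b) with $e_0=z$ if $\Theta>1/2$, and otherwise with the aligned start in the proof of Theorem 3.3. If $\sigma>1/4$, then $\kappa\lesssim1$ and the assertion is trivial. □

## 5. Examples

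All examples are analytic; no numerical experiments were run.

**Example 5.1** *The two costs can multiply.* Let $L$ be even and $0<g\le t\le1/30$. Take unit vectors $b_1,\dots,b_L\in\mathbb R^L$ with pairwise inner products $1-t$, and let $\bar b$ be their mean. With $\lambda=\sqrt{1-g}$, use the $2L+1$ unit rows

$$a_l^\pm=(\lambda b_l,\pm\sqrt g),\qquad a_0=(\lambda\bar b,h),\qquad h^2=g+\lambda^2t(1-1/L).$$

The twins $a_l^\pm$ are at squared distance $4g$. All other squared distances lie in $[t/3,7t]$. So $\theta^2\asymp g$, $\Theta^2\asymp t$ and $\Theta\le1/2$.

The Gram matrix of the $b_l$ has least eigenvalue $t$. If all residuals of $(y,\zeta)$ have modulus at most $1$, then $\|y\|^2\le L/(\lambda^2t)$ and $|\zeta|\le2/|h|$. The vector $y_0$ with $b_l^Ty_0=(-1)^l$ has $\|y_0\|^2=L/t$. Hence $\sigma^2\asymp t/L$.

Start from $e_0=(y_0,0)$. While the error has the form $(y,0)$, put $\rho_l=b_l^Ty$. We may select the twins with largest $|\rho_i|$. This step is aligned and sends $y$ to $y-2\lambda^2\rho_ib_i$. We claim that it preserves

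$$\max_l|\rho_l|\le1/t,\qquad\max_l\rho_l-\min_l\rho_l\le2 .$$

Say $\rho_i\ge0$. The step lowers the largest coordinate by $2\lambda^2t\rho_i\le2$, which leaves all coordinates in $[\rho_i-2,\rho_i]$. It then lowers every coordinate by $2\lambda^2(1-t)\rho_i$. The results are at least $-(1-2t)\rho_i-2\ge-1/t$, proving the claim.

By (2), each step has $\Delta\le4g/t^2$. Therefore

$$N\ge N_+\ge\frac{3Lt}{16g}\asymp\frac{\Theta^4}{\theta^2\sigma^2}.$$

The last terms in (4) and (5) are thus attained. For $t=1/30$ we get $N\asymp(\theta\sigma)^{-2}$. Fixing a large $L$ and letting $g\to0$ shows that the additive bound in (7) fails for general systems.

**Example 5.2** *Alignment matters.* Take the $2L$ rows $(\sqrt{1-t},\pm\sqrt t\,u_l)$, where $u_1,\dots,u_L$ are coordinate vectors, $L\ge2$ and $t\le1/30$. Then $\theta^2\asymp\Theta^2\asymp t$ and $\sigma^2\asymp t/L$.

From $e_0=(0,1,\dots,1)$ we may always select a mirror pair, which multiplies one coordinate by $1-2t$. Thus $\Delta\le4t$ and $N\ge3L/(16t)\asymp\sigma^{-2}$. In contrast, (5) gives $N_+\asymp L+1/t$.

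**Example 5.3** *The sketch restores convergence.* Let $A$ consist of $L\ge2$ copies of a matrix of rank $n$. Without sketching, a step that selects two parallel rows is a reflection. For almost every start, no tie between nonparallel rows ever occurs, because the iterates are images of $e_0$ under countably many orthogonal maps. The error norm then stays constant forever.

The leverage scores of $A$ are at most $1/L$, and $\kappa$ does not depend on $L$. So Theorem 4.2 applies to CS-2GSK once $L$ is large.

**Example 5.4** *Gaussian systems.* Let $A$ have independent standard normal entries, as in [6, Example 5.1]. Given that no row of $\mathbf S$ is zero, the normalized sketched rows are exactly independent and uniform. The conclusions of Theorem 4.3 then hold without the standing assumption. The tests in [6] use $d\le50n$, on the decreasing branch $n/\log(d/n)$. The increasing branch appears only when $d$ is exponential in $n$.

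## 6. Conclusion

For 2GSK, the cost of nearly parallel rows can multiply the cost of ill-conditioning. For low-leverage matrices, a count sketch makes the two costs add, up to a factor polynomial in $n$ and $\log d$ on the conditioning term. For well-conditioned such matrices, we also found the order of the worst-case iteration count as a function of the sketch size.

Two limitations remain. The leverage threshold $\ell_0$ is not explicit. The polynomial factors in Theorems 4.2 and 4.4 are large, and we have not optimized them. We do not know whether the factor $(M/\eta)^C$ in (7) can be replaced by the usual factor $n$, up to logarithms.
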